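# Results on the Local Optima of MDL Clustering in Memory-Assisted Universal Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-assisted compression of a compound source relies on clustering the memorized packets. Beirami, Sardari and Fekri proposed to do this by moving one packet at a time while the total description length decreases. We ask when this search ends at the correct clustering from every starting point, and find that the guarantee is lost when the memory becomes too *large*. We consider a fixed number $K\ge3$ of first-order Markov sources in general position, each with $d$ parameters and $t$ memorized packets, and Krichevsky–Trofimov description lengths. The packet length tends to infinity first, and then $d\to\infty$ with $t=o(d)$. For even $t$, wrong local optima appear at the sharp threshold $t\approx2.008\,d^{1/3}$. For odd $t$, we locate their onset within a factor $4^{1/3}$. When $t\gg d^{1/3}$, the least move size that eliminates them is $(h_*+o(1))\sqrt{t^3/d}$ packets, where $h_*\approx0.3513$ is the maximal stability of the Sherrington–Kirkpatrick spin glass. Finally, one extra term in the criterion restores the guarantee for single moves, for any fixed number of sufficiently long packets.

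## I. Introduction

A universal code pays for learning the source, and for a single packet this cost can be substantial. It can largely be avoided if the encoder and the decoder share a memory of earlier packets. In [1], Beirami, Sardari and Fekri argued that the memory should be clustered when the packets come from several sources. Following [2], they chose minimum description length (MDL) as the criterion and minimized it by moving single packets between clusters. They observed that convergence depends on the initialization, but did not analyze the search. The sequel [3] proves that perfect clustering is first-order optimal and studies a different algorithm.

The closest analyses concern Hartigan's method, which applies the same moves to the $k$-means loss [4]. Lederman et al. [5] prove that it has no wrong fixed points for two Gaussian components in sufficiently high dimension. With three or more components, even population objectives have bad local optima [6], which merge some components and split others [7]. These criteria do not charge a cluster for its parameters according to its size. We show that this charge removes all bad optima up to an explicit memory size. We know of no earlier threshold of this kind.

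We answer the following questions for long packets: 1) What does a wrong local optimum look like, and what does it cost? 2) How many packets can be memorized before one exists? 3) Beyond that point, how many packets must be moved at once? 4) Can the criterion be repaired?

## II. Background Review and Motivation

In this section, we introduce the constant that governs the answers. All logarithms are natural. Let $\Phi$ be the standard normal distribution function, and let

$$\psi(h)=\min_x\{x^2/2-\ln\Phi(x-h)\}.$$

We denote the minimizer by $x$ and put $\alpha=x-h$, so that $x=\Phi'(\alpha)/\Phi(\alpha)$. The function $\psi$ is continuous and strictly increasing. Define $h_*=0.35131\ldots$ by $\psi(h_*)=\ln2$.

Let $J$ be a symmetric $t\times t$ random matrix with centered, unit-variance couplings. A vector $\sigma\in\{\pm1\}^t$ has stability $h$ if $\sigma_j(J\sigma)_j\ge h\sqrt t$ for all $j$. Treves and Amit [8] predicted that the largest attainable stability is $h_*$. Dandi, Gamarnik and Zdeborová [9] established this with $o(t)$ exceptional indices, and Minzer, Sah and Sawhney [10] without exceptions for $\pm1$ couplings. Both works rely on numerically checked hypotheses. We need a Gaussian version with an additional balance condition. We prove it in Sec. V-E by the strategy of [10], with explicit estimates in place of the hypothesis.

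The following heuristic explains the connection. Suppose that the $t$ packets of one source are divided between two equal clusters. A cluster of $a$ packets of length $n$ pays about $\frac d2\ln(na)$ for its parameters, so moving $b$ packets across saves about $2db^2/t^2$. However, the division may be fitted to the sampling noise. The inner products of the noise vectors act as spin glass couplings, and the most stable division loses at least about $2h_*b\sqrt{d/t}$ in fit. The two effects balance at $b=h_*\sqrt{t^3/d}$.

## III. Local Optima of the Description Length

In this section, we present the problem setup. There are $K$ stationary first-order Markov sources $\theta^{(1)},\dots,\theta^{(K)}$ on $k$ letters, so that $d=k(k-1)$. We assume *general position*: all transition probabilities are positive, and the $K$ stationary laws of two consecutive symbols are linearly independent. For sources drawn independently from Jeffreys' prior, this holds almost surely once $d\ge K-1$.

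The memory consists of $T$ independent packets of length $n$, of which $t_i\ge1$ come from source $i$. A *clustering* assigns them to $K$ possibly empty clusters $C_1,\dots,C_K$. A nonempty cluster is *pure* if its packets come from one source, and *mixed* otherwise. The clustering is *correct* if it is the source-defined one up to renaming. Thus every wrong clustering has a mixed cluster.

Let $\ell(C)$ be the length of the first-order Krichevsky–Trofimov code [11] for the packets of $C$, with shared counts. The first symbol of each packet is sent separately and ignored. The description length is

$$L=\sum_{c=1}^K\big[\ell(C_c)-\eta|C_c|\ln|C_c|\big],\qquad\eta\in\{0,1\}.$$

Up to a constant, $\eta=0$ describes the cluster labels with a fixed-length code, and $\eta=1$ describes them using their empirical frequencies. Our results hold for both choices.

A **$b$-trap** is a wrong clustering in which no reassignment of at most $b$ packets lowers $L$. The search of [1] succeeds from every initialization exactly when there is no 1-trap. Let $b^*$ be the least integer $b\ge1$ for which there is no $b$-trap.

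An event holds *with high probability* (w.h.p.) if its probability $P$ satisfies $\lim_{d\to\infty}\liminf_{n\to\infty}P=1$. Here $K$ is fixed, while the sources, the $t_i$ and $b$ may depend on $d$.

## IV. Results on the Existence of Traps

In this section, we state the main results. The proofs are in Sec. V.

### A. Structure of traps and the case $K=2$

**Proposition 1.** *Fix the sources and the $t_i$. The following hold with probability tending to one as $n\to\infty$.*

1. *The correct clustering is the only minimizer of $L$, up to renaming.*
2. *Every 1-trap divides some source among two or more clusters, all of them pure. In particular, there is no trap for $K=2$.*
3. *In every 1-trap there is a source whose next packet, whichever cluster is used to encode it, costs $\Theta(n)$ more than it would without memory.*

Hence a trap turns the memorization gain into a loss for at least one source.

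### B. Case $K\ge3$

**Theorem 2.** *Fix $h>h_*$, and assume that $t=\max_it_i=o(d)$. If the integer $b$ satisfies $b\ge h\sqrt{t^3/d}$, then w.h.p. there is no $b$-trap.*

The next theorem is the converse. It needs no condition on the distances between the sources.

**Theorem 3.** *Fix $K\ge3$ and $h<h_*$. Let $t=\min_it_i$, and assume that $T=O(t)$ and $T=o(d)$. Put $\iota=0$ if all $t_i$ are even, and $\iota=1$ otherwise. If $b\ge1$ and $b+\iota\le h\sqrt{t^3/d}$, then w.h.p. a $b$-trap exists.*

Combining the two theorems gives the following.

**Corollary 4.** *Let $K\ge3$, $t=o(d)$, $\epsilon>0$ and $c_*=h_*^{-2/3}\approx2.008$.*

1. *Let all $t_i=t$. If $t\le(c_*-\epsilon)d^{1/3}$, then w.h.p. there is no 1-trap. A 1-trap exists w.h.p. if $t$ is even and $t\ge(c_*+\epsilon)d^{1/3}$, or if $t$ is odd and $t\ge(4^{1/3}c_*+\epsilon)d^{1/3}$.*
2. *Let all $t_i=(1+o(1))t$, as for equally likely sources, and let $t^3/d\to\infty$. Then w.h.p.*
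$$(h_*-\epsilon)\sqrt{t^3/d}\le b^*\le(h_*+\epsilon)\sqrt{t^3/d}.$$

For the byte alphabet, $d=65280$ and $c_*d^{1/3}\approx81$ packets per source. This only indicates the scale, since the packets in the experiments of [1] are too short for our limit to apply.

### C. A criterion without traps

**Proposition 5.** *Fix the sources and the $t_i$, and let $L'=L-\sqrt n\sum_c|C_c|^2$. With probability tending to one as $n\to\infty$, single-packet descent on $L'$ ends at the correct clustering from every initialization.*

## V. Proofs

### A. Long packets

The count vector $\mathbf c$ of a cluster lists its number of packets from each source. For real $\mathbf c\ge0$, let

$$F(\mathbf c)=\min_\theta\sum_ic_iD(\theta^{(i)}\|\theta),$$

where $D$ is the divergence rate. For $\mathbf c\ne0$, the unique minimizer is the chain whose pair law is the $\mathbf c$-weighted average of the sources' pair laws. By general position, nonproportional vectors have different minimizers. Thus $F$ is nonnegative and homogeneous, vanishes on the unit vectors $e_i$, and satisfies

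$$F(\mathbf c+\mathbf c')\ge F(\mathbf c)+F(\mathbf c'),\tag{1}$$

strictly if $\mathbf c,\mathbf c'$ are nonzero and not proportional.

Let $\ell_0(C)$ be $\ell(C)$ minus the ideal code lengths of its packets under their true sources. The total subtracted does not depend on the clustering.

**Lemma 6.** *As $n\to\infty$, $\ell_0(C)=nF(\mathbf c)+o_P(n)$. If $C$ is pure with source $i$, then*

$$\ell_0(C)=\frac d2\ln(n|C|)-\frac1{2|C|}\Big\|\sum_{j\in C}g_j\Big\|^2+\rho_i+o_P(1),$$

*where $\rho_i$ is a constant and the $g_j$ converge in law to independent standard Gaussian vectors in $\mathbb R^d$.*

*Proof.* Let $n_{ab}$ be the transition counts in $C$, and $n_a=\sum_bn_{ab}$. By Stirling's formula, $\ell(C)$ equals

$$-\sum_{a,b}n_{ab}\ln\frac{n_{ab}}{n_a}+\frac{k-1}2\sum_a\ln n_a$$

plus a constant and $o_P(1)$. The law of large numbers gives the first claim.

For the second, let $g_j$ have coordinates $(n_{ab}-n_a\theta_{ab})/\sqrt{n\pi_a\theta_{ab}}$, computed from packet $j$ alone. Here $\theta=\theta^{(i)}$, and $(\pi_a)$ is its stationary law. This vector is asymptotically standard Gaussian on a $d$-dimensional subspace [12]. Now expand the likelihood to second order. ∎

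For fixed $d$ and $T$ there are finitely many clusterings. Hence, with probability tending to one, every strict comparison of $\sum_cF$ is also a strict comparison of $L$.

*Proof of Proposition 1.* The sum $\sum_cF$ vanishes only at the correct clustering, which proves part 1.

Suppose that source $i$ occurs in two clusters with count vectors $\mathbf c,\mathbf c'$, the first of which is mixed. By (1), $F(\mathbf c+e_i)+F(\mathbf c-e_i)<2F(\mathbf c)$, and the weak inequality holds for $\mathbf c'$. So moving a packet of source $i$ in one of the two directions lowers $\sum_cF$. Moving a packet from a mixed cluster to an empty one also lowers it.

A trap therefore has no empty cluster, and its divided sources lie in pure clusters. Since it has a mixed cluster, some source must be divided. For $K=2$ this leaves no cluster for the other source, so part 2 follows.

For part 3, take a source $i$ in a mixed cluster. Then $F(\mathbf c+e_i)>F(\mathbf c)$ for every cluster, whereas $F(e_i)=0$. ∎

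*Proof of Proposition 5.* The new term is $o(n)$, so part 2 above also holds for $L'$. Given two pure clusters of the same source, move a packet from the smaller to the larger, in either direction if they are equal. The new term falls by at least $2\sqrt n$, while $L$ rises by at most $O_P(1)$. ∎

### B. Dividing one source

Let $g_1,\dots,g_t$ now be exactly Gaussian. Put

$$W_{jj'}=\frac{\langle g_j,g_{j'}\rangle-d\,1\{j=j'\}}{\sqrt d},\qquad Q(A,B)=1_A^\top W1_B,\qquad Q(A)=Q(A,A).$$

Consider divisions of one source into $r$ pure clusters $A_c$ of sizes $a_c$, with $r$ and the other clusters fixed. By Lemma 6, the differences of $L$ converge jointly in law to $\sqrt d/2$ times the differences of

$$V=\sum_{c=1}^r\Big[\varphi(a_c)-\frac{Q(A_c)}{a_c}\Big],\qquad\varphi(a)=\sqrt d\ln a-\frac{2\eta}{\sqrt d}\,a\ln a.$$

The events in Lemmas 7 and 9 are open, so they transfer to $L$ by the portmanteau theorem. For $a\le t=o(d)$ we have $\varphi''(a)=-(1+o(1))\sqrt d/a^2$.

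From now on, $J$ is symmetric with independent centered Gaussian entries, of variance 1 off the diagonal and 2 on it. If $t\to\infty$ and $t=o(d)$, we can couple $W$ and $J$ so that w.h.p.

$$W=J+\Delta+E,\quad\|J\|\le3\sqrt t,\quad\|\Delta\|=o(\sqrt t),\quad\|E\|=O(t/\sqrt d),\tag{2}$$

where $\Delta$ is diagonal.

Indeed, Bartlett's decomposition writes the Gram matrix as $(\sqrt dI+B)(\sqrt dI+B)^\top$. The matrix $B$ is lower triangular, with independent standard normals below the diagonal and $B_{jj}=\chi_{d-j+1}-\sqrt d$. W.h.p., $\max_j|B_{jj}|=O(\sqrt{\ln t}+t/\sqrt d)$ and $\|B\|=O(\sqrt t)$. Take $E=BB^\top/\sqrt d$, and let $J$ agree with $B+B^\top$ off the diagonal. Since all entries of $J$ are $O(\sqrt{\ln t})$ w.h.p., (2) follows, as does $\max_j|W_{jj}|=o(\sqrt t)$.

### C. Proof of Theorem 2

**Lemma 7.** *Fix $r\ge2$ and $h>h_*$. Let $t=o(d)$ and $b=\lceil h\sqrt{t^3/d}\,\rceil$. W.h.p., every division into $r$ parts of size at least two admits a move of at most $b$ indices that empties no part and strictly lowers $V$.*

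This implies the theorem. By Proposition 1, a trap divides some source among $r\le K$ pure clusters. If one of them is a single packet, merging it into another saves $\frac d2\ln n-O_P(1)$. Otherwise, Lemma 7 applies with $t_i$ in place of $t$.

*Proof.* Suppose that some division admits no such move.

*Step 1: the parts are nearly equal.* Let $A,B$ be distinct parts of smallest and largest size, $a\le a'$. Move a uniformly chosen index from $A$ to $B$. Writing $\bar w$ for the average of $W_{jj}$ over $A$, the mean change in $\sum_cQ(A_c)/a_c$ is

$$\frac{\bar w-Q(A)/a}{a-1}+\frac{\bar w+2Q(A,B)/a-Q(B)/a'}{a'+1}.$$

Its absolute value is at most $8\|W\|/a$. The $\varphi$ terms fall by at least $\sqrt d\,(a'-a+1)/(aa')$. Therefore

$$(a'-a+1)/a'\le8\|W\|/\sqrt d.$$

For bounded $t$ this fails w.h.p., because $\|W\|=O_P(1)$. Passing to subsequences, we may assume $t\to\infty$. Then $b=o(t)$, and (2) gives $a_c=(1+o(1))\bar a$, where $\bar a=t/r$.

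*Step 2: almost every index has a margin.* Put $\Gamma_c=Q(A_c)/a_c$. Moving a set $S$ of $b$ indices from $A_c$ to $A_{c'}$ changes $V$ by

$$\begin{aligned}&b[\varphi'(a_{c'})-\varphi'(a_c)]-(1+o(1))\frac{b^2\sqrt d}{\bar a^2}\\&+\frac{2Q(S,A_c)-Q(S)-b\Gamma_c}{a_c-b}-\frac{2Q(S,A_{c'})+Q(S)-b\Gamma_{c'}}{a_{c'}+b},\end{aligned}\tag{3}$$

which must be nonnegative. Let $P$ have the orthonormal columns $1_{A_c}/\sqrt{a_c}$, and define

$$X=JP,\qquad\gamma=\frac{r^{3/2}h}2,\qquad\nu_c=\frac{\sqrt{\bar a}}2\varphi'(a_c)+\frac{\Gamma_c}{2\sqrt{\bar a}}.$$

Fix a small $\epsilon>0$ and a set $U\subseteq A_c$ with $|U|\ge\epsilon t$. Average (3) over the $b$-subsets $S$ of $U$. The mean of $Q(S)$ is

$$O\big(b\max_j|W_{jj}|+b^2\|W\|/|U|\big)=o(b\sqrt t).$$

The mean of $Q(S,A_{c''})$ is $bQ(U,A_{c''})/|U|=O(b\sqrt t)$ for each $c''$. By (2), replacing $W$ by $J$ changes it by $o(b\sqrt t)$. Multiplying by $\sqrt{\bar a}/(2b)$ gives, uniformly in $U$,

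$$\frac1{|U|}\sum_{j\in U}(X_{jc}-X_{jc'})\ge\gamma+\nu_c-\nu_{c'}-o(1).$$

Round the bounded term $\Gamma_c/(2\sqrt{\bar a})$ in $\nu_c$ to the nearest multiple of $\epsilon$. It follows that each $A_c$ contains $a_0=\lceil t/r-2r\epsilon t\rceil$ indices $j$ such that

$$X_{jc}-X_{jc'}\ge\gamma+\nu_c-\nu_{c'}-2\epsilon\quad\text{for all }c'\ne c.\tag{4}$$

*Step 3: a union bound.* There are at most $r^te^{\delta t}$ choices of the division, these indices and the rounded $\nu$, where $\delta\to0$ as $\epsilon\to0$. Fix one choice.

Let $Z$ and $\Xi_0$ be independent standard Gaussian matrices of sizes $t\times r$ and $r\times r$, and let $\Xi=(\Xi_0+\Xi_0^\top)/2$. Then $Z+P\Xi$ has the law of $X+P\Xi'$, where $\Xi'$ is an independent copy of $(\Xi_0-\Xi_0^\top)/2$. To see this, note that $(I-PP^\top)X$ has the law of $(I-PP^\top)Z$ and is independent of $P^\top JP$. Then split $P^\top Z$ into its symmetric and antisymmetric parts.

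The entries of $P\Xi'$ are $o_P(1)$. At the cost of a factor two in probability, we may thus replace $X$ by $Z+P\Xi$ in (4), with $3\epsilon$ in place of $2\epsilon$.

Given $\Xi$, the rows are independent. For independent standard normals $Z_0,\dots,Z_{r-1}$, let

$$\Lambda(u)=\mathbf P[Z_0+u_l\ge Z_l,\ 1\le l<r],\qquad\Lambda_0(v)=\Lambda(v,\dots,v).$$

The function $\Lambda$ is symmetric, and it is log-concave because marginals of log-concave functions are log-concave [13]. Apply Jensen's inequality over all ordered pairs $(c,c')$. The differences $\nu_c-\nu_{c'}$ cancel, so the conditional probability is at most

$$\Lambda_0(Y-\gamma+3\epsilon)^{ra_0}.$$

Here $Y$ is the average of $(\Xi_{cc}-\Xi_{cc'})/\sqrt{a_c}$ over $c\ne c'$. It is centered Gaussian with variance $(1+o(1))r/((r-1)t)$.

Bound $\ln\Lambda_0$ by its tangent at a point $v$, of slope $\lambda$, and integrate over $Y$. As $\epsilon\to0$, the exponential rate of the resulting union bound tends to

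$$\ln r+\ln\Lambda_0(v)-\lambda(\gamma+v)+\frac{r\lambda^2}{2(r-1)}.\tag{5}$$

For $r=2$, we have $\Lambda_0(v)=\Phi(v/\sqrt2)$. With $v=\sqrt2\alpha$, (5) equals $\ln2-\psi(h)<0$.

For $r\ge3$, take $v=0$. Then $\Lambda_0(0)=1/r$ and

$$0<\lambda=\mathbf E\max_lZ_l\le\sum_{l\ge1}\mathbf E(Z_l-Z_0)_+=(r-1)/\sqrt\pi.$$

Hence (5) is at most $\frac{r\lambda}2(\pi^{-1/2}-h\sqrt r)$. This is negative, since $h_*\sqrt3>0.6>\pi^{-1/2}$. ∎

### D. Proof of Theorem 3

We identify divisions into two parts with sign vectors. The next lemma is proved in Sec. V-E.

**Lemma 8.** *Fix $\epsilon>0$, and let $t\to\infty$ through even values. With probability tending to one, there is $\sigma\in\{\pm1\}^t$ with*

$$1^\top\sigma=0,\qquad\min_j\sigma_j(J\sigma)_j\ge(h_*-\epsilon)\sqrt t,\qquad|1^\top J\sigma|\le\epsilon t^{3/2}.$$

We first show that such a vector is surrounded by a barrier.

**Lemma 9.** *Fix $h>0$ and $\delta\in(0,1)$ with $(1+\delta)h<h_*$. Let $t=o(d)$, $\iota=t\bmod2$ and $b=\lfloor h\sqrt{t^3/d}\rfloor-\iota\ge1$. W.h.p., there is $\sigma$ with $|1^\top\sigma|=\iota$ such that*

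$$V(\tau)>V(\sigma)\quad\text{whenever}\quad\delta b<s(\tau)\le(1+\delta)b,$$

*where $s(\tau)$ counts the disagreements with $\sigma$ among the first $t-\iota$ coordinates.*

*Proof.* The assumptions give $t\to\infty$ and $b=\Theta(\sqrt{t^3/d})=o(t)$. Apply Lemma 8 to the first $t-\iota$ coordinates. If $t$ is odd, let $\sigma_t$ be the sign of $\sum_{j<t}J_{tj}\sigma_j$. Then $\sigma_t(J\sigma)_t\ge-o(\sqrt t)$, and the two inequalities of Lemma 8 persist, for the other indices, with $2\epsilon$ in place of $\epsilon$.

Let $s=s(\tau)\le2b$ and $M=1^\top\tau$, so that $M^2-\iota\le4s(s+\iota)$. The sum $\sum_cQ(A_c)/a_c$ is the trace of $W$ on the span of $1$ and $\tau$. It therefore equals

$$\frac{1^\top W1}t+\frac{\tau^\top W\tau}t-\frac{2M}{t^2}1^\top W\tau+O\Big(\frac{\|W\|M^2}{t^2}\Big).$$

By (2), $|1^\top W\tau|\le3\epsilon t^{3/2}$ for large $d$. Expanding $\varphi$ at $t/2$, we get

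$$V(\tau)-V(\sigma)\ge\frac{\sigma^\top W\sigma-\tau^\top W\tau}t-\frac{4\sqrt d}{t^2}s(s+\iota)-O\Big(\frac{\epsilon b}{\sqrt t}\Big).$$

Write $\tau=\sigma-2u$, where $u$ is the restriction of $\sigma$ to at most $3b$ indices. The numerator above is $4u^\top W\sigma-4u^\top Wu$. A Gaussian union bound over supports and signs gives, w.h.p. for all such $u$,

$$|u^\top Ju|=O\big(b\sqrt{b\ln(et/b)}\big)=o(b\sqrt t).$$

The diagonal matrix $\Delta$ contributes $o(b\sqrt t)$. The matrix $E$ contributes $O(t\sqrt{bt/d})$, which is $o(b\sqrt t)$ because $t^2/d=o(b)$. Consequently,

$$\frac{\sqrt t}4[V(\tau)-V(\sigma)]\ge s\Big[h_*-(s+\iota)\sqrt{d/t^3}\Big]-O(\epsilon b).$$

In the stated range, the first term is at least $\delta b[h_*-(1+\delta)h]$. Choose $\epsilon$ small enough. ∎

*Construction of the trap.* Number the sources so that the pair $\{1,2\}$ minimizes $F(t_ie_i+t_je_j)$ over $i\ne j$, and call this minimum $F_0$. Increase $b$ to the value given by Lemma 9 for $t_3$. This only strengthens the conclusion, and $b$ is still $o(\min_it_i)$.

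Put sources 1 and 2 in one cluster, and give each source $i\ge4$ its own cluster. Divide source 3 between the remaining two clusters, choosing the division $\tau$ that minimizes $L$ subject to $s(\tau)\le\delta b$.

A move of at most $b$ packets between these two clusters either stays in this set or lands in the barrier of Lemma 9. In neither case does it lower $L$. We claim that every other move of at most $b$ packets strictly raises $\sum_cF$.

Let $z$ be the larger of the fractions of sources 1 and 2 that leave their common cluster, say that of source 1. The new count vector of this cluster dominates $(1-z)(t_1e_1+t_2e_2)$. By (1), it costs at least $(1-z)F_0$.

Every other cluster initially holds at least a third of the packets of its source $i$. If it receives $z't_1>0$ packets of source 1, then $z'=o(1)$, and its new count vector dominates $z'(t_1e_1+t_ie_i)+e_i$. By the strict form of (1) and the choice of the pair, it costs more than $z'F_0$. The fractions $z'$ sum to $z$, which proves the claim for $z>0$.

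If $z=0$, then either the common cluster receives a packet of a third source, or a pure cluster becomes mixed. The total again exceeds $F_0$. The clustering is therefore a $b$-trap. ∎

### E. Proof of Lemma 8

Take $h\in(h_*-\epsilon,h_*)$ so close to $h_*$ that $\ln2-\psi(h)<\epsilon^2/2$ and

$$h>0.351,\quad0.278<\alpha<0.279,\quad0.629<x<0.630,\quad0.609<\Phi(\alpha)<0.610.\tag{6}$$

These bounds follow by evaluating $\Phi'(a)/\Phi(a)-a-h_*$ at $a=0.278$ and $a=0.279$. Write $\psi=\psi(h)$ and $f_j(\sigma)=\sigma_j(J\sigma)_j/\sqrt t$. Call $\sigma$ *good* if $1^\top\sigma=0$ and all $f_j(\sigma)\ge h$. Let $\mathcal N$ count the good vectors. Below, $C$ denotes a constant and $H$ the binary entropy.

*Step 1: the first moment.* For fixed $\sigma$, the $f_j$ have the law of $Z_j+\xi/\sqrt t$, with independent standard normals $Z_j,\xi$. Since $-1\le(\ln\Phi)''\le0$,

$$e^{-t\psi}/\sqrt2\le\mathbf E\,\Phi(\xi/\sqrt t-h)^t\le e^{-t\psi}.$$

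Hence $\mathbf E\mathcal N=\Theta(t^{-1/2}2^te^{-t\psi})$, which grows exponentially.

Given $\xi$ and that $\sigma$ is good, the $f_j$ are i.i.d. normals truncated to a half-line. All their exponential tilts have variance at most one. Thus $|\sum_j\sigma_jf_j|>\epsilon t$ has conditional probability at most $2e^{-\epsilon^2t/2}$. By the choice of $h$, with probability tending to one every good vector satisfies $|1^\top J\sigma|\le\epsilon t^{3/2}$.

*Step 2: pairs.* Let $\sigma,\tau$ agree on a set $A$ of size $\beta t$. Replacing $\tau$ by $-\tau$, assume that $\beta\ge1/2$. Write $f_j(\sigma)=X_j+Y_j$, where $X_j$ collects the terms on the same side of $(A,A^c)$ as $j$. Both vectors are good exactly when $X_j\ge h+|Y_j|$ for all $j$. Let $\mathcal E_A$ and $\mathcal E_{A^c}$ be these conditions on the two sides, and put

$$p(\beta,a)=\mathbf P\big[\sqrt\beta Z+a\ge\sqrt{1-\beta}\,|Z'|\big].$$

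As in Step 1, $\mathbf P[\mathcal E_A]=\mathbf E\,p(\beta,\xi/\sqrt t-h)^{\beta t}$. Bounding the concave function $\ln p(\beta,\cdot)$ by its tangent at any $a$ gives $\mathbf P[\mathcal E_A]\le e^{tG(\beta,a)}$, where

$$G(\beta,a)=\beta\ln p(\beta,a)-(a+h)u+u^2/2,\qquad u=\beta\,\partial_a\ln p(\beta,a).$$

For $\beta<1$, the two events are independent given $S=\sum_{A}Y_j=\sum_{A^c}Y_j$. The function $y\mapsto\mathbf P[\mathcal E_A\mid S=y]$ is even and log-concave, so it is largest at zero. Given $\xi$, conditioning on $S=0$ multiplies the probability of $\mathcal E_A$ by the ratio of the densities of $S$ at zero with and without conditioning on $\mathcal E_A$.

For $|\xi|\le3\sqrt t$, this ratio is bounded. Indeed, the conditioned $Y_j/\sqrt{1-\beta}$ are i.i.d. and log-concave, with variance bounded below by compactness, and a log-concave density is at most the reciprocal of its standard deviation [13]. The remaining $\xi$ have probability at most $2e^{-4.5t}$, whereas $G(\beta,a)\ge\beta\ln p(\beta,0)-h^2/2>-2$. So, for any $a,a'$,

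$$\mathbf P[\sigma,\tau\text{ good}]\le Ce^{t[G(\beta,a)+G(1-\beta,a')]}.\tag{7}$$

Put $q=2\beta-1$ and $z=\sqrt{(1-q)/(1+q)}$. Define

$$R(q)=\frac{p(\beta,\alpha)}{\Phi(\alpha)^2},\qquad N(q)=\frac{\Phi(\alpha z)}{\Phi(\alpha)},\qquad v(q)=\frac{(1+q)N(q)}{R(q)}.$$

Since $p(\beta,a)$ is the bivariate normal distribution function at $(a,a)$ with correlation $q$, differentiation gives

$$R(q)=1+x^2\int_0^q\frac{e^{\alpha^2y/(1+y)}}{\sqrt{1-y^2}}\,dy,\tag{8}$$

$$G(\beta,\alpha)=\beta\ln p(\beta,\alpha)-\frac{x^2}2+\frac{x^2}2(v(q)-1)^2.\tag{9}$$

*Step 3: small overlaps.* Let $0<|q|\le0.6$. By (6) and (8),

$$0.35\le(R(q)-1)/q\le0.44.$$

The slope of $\Phi(\alpha z)/\Phi(\alpha)$ for $z\in[1/2,2]$ lies in $[0.15,0.19]$. Also $(1+q/2)^{-1}\le(1-z)/q\le2/(1+q)$. Hence

$$\frac{(1+q)N-R}q\ge1-0.38-0.44>0,\qquad\frac{(1+q/2)N-R}q\le0.5-0.15-0.35=0.$$

So $v(q)$ lies between $1$ and $(1+q)/(1+q/2)$, and $|v(q)-1|\le|q|/(2+q)$. The last terms of (9) at $q$ and $-q$ therefore total at most $0.131q^2$.

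Let $\bar R=(R(q)+R(-q))/2$ and $\beta'=R(q)/(2\bar R)$. The mean value theorem, applied to the exponential in (8), gives

$$0\le\bar R-1\le1.03\,x^2\alpha^2\big[(1-q^2)^{-1/2}-1\big]\le0.023q^2.$$

Moreover, $|2\beta'-1|\le0.44|q|$, so Pinsker's inequality bounds the binary divergence by $D(\beta\|\beta')\ge0.156q^2$. Finally,

$$H(\beta)+\beta\ln R(q)+(1-\beta)\ln R(-q)=\ln(2\bar R)-D(\beta\|\beta').$$

Combining these estimates, we obtain

$$H(\beta)+G(\beta,\alpha)+G(1-\beta,\alpha)\le\ln2-2\psi-0.002q^2,\tag{10}$$

which also holds at $q=0$.

*Step 4: large overlaps.* Let $0.6\le q<1$, and write $s=\sqrt{1-\beta}=\sin\vartheta$. Then $s<0.448$ and $\kappa=s/\vartheta\in[0.9645,1]$. On the small side, $p(1-\beta,0)=\vartheta/\pi$ and $u=\sqrt{\pi/2}\,\kappa s$. Since $\pi\kappa^2/4-\ln\kappa$ increases on this range,

$$G(1-\beta,0)\le s^2\ln s-0.359s^2-0.424s.$$

On the large side, (8) gives

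$$1-\frac{p(\beta,\alpha)}{\Phi(\alpha)}=\frac1{\pi\Phi(\alpha)}\int_0^\vartheta e^{-\alpha^2/(2\cos^2y)}\,dy\in[0.497s,\,0.522s].$$

Also $1-s^2\le2\beta\Phi(\alpha z)\le1-s^2+0.223s$. Thus $0\le v(q)-1\le s(0.75-s)/0.766$. As $s(0.75-s)^2\le1/16$, (9) yields

$$G(\beta,\alpha)+\psi\le-(1-s^2)(0.497s+0.123s^2)+0.496s^2+0.022s.$$

Add these two bounds on $G$ to $H(\beta)\le-2s^2\ln s+s^2-s^4/2$. The result is

$$s\big[-s\ln s+(1.014s+0.497s^2-0.377s^3)-0.899\big]\le s[0.368+0.521-0.899]<0.$$

Therefore

$$H(\beta)+G(\beta,\alpha)+G(1-\beta,0)\le-\psi.\tag{11}$$

*Step 5: from moments to existence.* For a given $\sigma$, there are $\binom{t/2}{\beta t/2}^2$ balanced vectors $\tau$ with agreement $\beta$. This number is at most $e^{tH(\beta)}$, and at most $Ct^{-1}e^{tH(\beta)}$ when $|q|\le0.6$. By (7), (10) and (11), and including the pairs $\tau=\pm\sigma$,

$$\mathbf E\mathcal N^2\le C(\mathbf E\mathcal N)^2+Ct\,\mathbf E\mathcal N.$$

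So $f=\max_{1^\top\sigma=0}\min_jf_j(\sigma)$ is at least $h$ with probability bounded away from zero. The same holds for any fixed $h'\in(h,h_*)$.

The Gaussian form of Talagrand's inequality [14] states that a Lipschitz function of independent standard normals satisfies

$$\operatorname{Var}f\le C\sum_e\frac{\|\partial_ef\|_2^2}{1+\ln(\|\partial_ef\|_2/\|\partial_ef\|_1)}.$$

Almost everywhere, the gradient of our $f$ is that of a single $f_j(\sigma)$. It has squared norm at most 2 and involves only row $j$, which is uniformly distributed by symmetry. Each $\partial_ef$ is thus nonzero with probability at most $2/t$, and $\|\partial_ef\|_1\le\sqrt{2/t}\,\|\partial_ef\|_2$. Hence $\operatorname{Var}f=O(1/\ln t)$.

By Chebyshev's inequality, $\mathbf Ef\ge h'-o(1)$, and so a good vector exists with probability tending to one. Together with Step 1, this proves the lemma. ∎

## VI. Conclusion

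For long packets, the MDL search can stop at a wrong clustering only by dividing a source along its own sampling noise. The parameter cost works against such divisions, but it weakens faster than the noise as the memory grows. With at least three equally represented sources and $t=o(d)$, the guarantee for single moves ends at order $d^{1/3}$ packets per source. Well beyond that point, moves of about $h_*\sqrt{t^3/d}$ packets are necessary and sufficient.

Our results give no explicit packet length, and they do not say how often a particular initialization reaches a trap. The exact single-move threshold for odd $t$, and the range where $t$ is of order $d$ or larger, remain open.
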